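# Autonomous Programs of Latent Gaussian Dynamics Are Linear or Spherical

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent dynamical models of single-cell perturbation posit a background program that evolves on its own and ignores the perturbation. They take this program to be a block of the coordinates in which the noise is additive and Gaussian. We ask whether the same dynamics can hide other such programs, given by nonlinear functions of the latent state. We answer this for analytic o-minimal functions, a class containing the usual smooth neural networks, and for any drift whose Jacobian is invertible somewhere. Every autonomous program factors through a linear projection, after which the components of its regular level sets are equidistant and lie on concentric spheres. A program without critical points is a function of a linear projection of its own dimension. Nothing is assumed about the program's transition law. As a consequence, a control and one variance-increasing perturbation identify the invariant block and its dimension from transition laws, without counterfactual pairs, hard interventions or a fitted generative model. Examples show that the classification needs Gaussian noise, o-minimality and the condition on the drift.

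## 1 Introduction

Jiang et al. [1] model a perturbed cell as a nonlinear latent autoregression with Gaussian innovations. Its state has an invariant block $z_\iota$ and a responsive block $z_\nu$. The invariant block has two properties that do not refer to coordinates. It is *autonomous*: given its present value, the rest of the state says nothing about its next value. It is also *invariant*: its transition law is the same under every perturbation. Which other functions of the state have these properties?

**Existing Work.** The identifiability analysis of [1] compares two invertible models from the same Gaussian class. It uses $2d_\nu+1$ environments, an isolating intervention for each responsive coordinate, and pairs of cells with identical invariant states. Other recent results also require an injective encoder and a prescribed form for the learned transitions [2, 3].

**Challenges.** A program discards information, so there is no change-of-variables identity to differentiate. Its transitions need not be Gaussian: the squared norm of an isotropic linear autoregression is autonomous, with noncentral chi-square transitions. In continuous time, quadratic variation would reveal the local geometry of a program. In discrete time there is only one Gaussian average, at one scale.

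**Implications.** If curved invariant programs were plentiful, the split $(z_\iota,z_\nu)$ would depend on a modelling convention. We give conditions under which the dynamics determine it.

**Contributions.**

- *A rigidity theorem.* Autonomous programs are linear or spherical, in every dimension and codimension (Theorem 4.1).
- *Identifiability without alignment.* Under a sharp condition on the noise variances, which two environments can satisfy, invariant programs with connected level sets depend only on $z_\iota$ (Theorem 4.2 and §5).
- *Sharpness.* We give curved programs that the theorem allows, and counterexamples when its hypotheses are dropped (§6).

## 2 Related Work

### 2.1 Identifiable latent dynamics

Alignment of paired views identifies a shared block [4], and [1] adapts this idea to perturbations. Wang et al. [2] identify continuous-time latent coordinates from two diffusion regimes with a common drift. Mikulasch and Zenke [3] obtain affine identifiability from Gaussian predictive distributions and an injective encoder. Our encoders are not injective, and their transition laws are unrestricted.

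The proof in [1, Step II-b] asserts that a smooth bijection between Gaussian laws is affine. A rotation through a radius-dependent angle shows that this fails in dimension at least two. We use no result of [1].

### 2.2 Lumpability and equidistant level sets

Autonomy is strong lumpability [5]. Autonomy together with invariance is essentially the exogeneity criterion of Dietterich et al. [6], who search over linear projections. Sufficient conditions for lumpability on continuous spaces appear in [7], and Liu et al. [8] study Gaussian autoregressions with the coarse-graining assumed linear. For diffusions, the link between Markov factors and Riemannian submersions follows from the generator [9]. We know of no earlier result deriving that geometry from a single Gaussian step with an unknown nonlinear drift. This derivation, Step II of Appendix A, is our main technical contribution.

Equidistant decompositions of Euclidean space are studied in [10, 11, 12]. Our Step III adapts the convexity argument behind the soul construction used in [10, 11]. Giving a Gaussian an imaginary mean is a classical device in characterization problems [13], and it also underlies the FBI transform of microlocal analysis.

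## 3 Setup and Autonomous Programs

### 3.1 Problem Setup

Let $u$ range over a finite set of environments with control $u_0$. After absorbing the noise means into the drift, the model of [1] is

$$z^t=F_u(z^{t-1})+n^t,\qquad n^t\sim\mathcal N(0,\Sigma_u),\qquad x^t=g(z^t).$$

Here $z=(z_\iota,z_\nu)\in\mathbb R^{d}$ with $d=d_\iota+d_\nu$, the innovations are independent of the past, and $g$ is smooth and injective. The covariance $\Sigma_u=\operatorname{diag}(\sigma_\iota^2,\sigma_\nu^2(u))$ is positive definite. The $\iota$-component of $F_u$ depends on $z_\iota$ alone and not on $u$.

### 3.2 Programs

An encoder with values in $\mathbb R^k$, $k\ge1$, defines a *program* $h=\mathrm{enc}\circ g:\mathbb R^d\to\mathbb R^k$.

**Definition 3.1.** The program $h$ is *autonomous under $u$* if there is a Markov kernel $Q_u$ on $\mathbb R^k$ such that, for $n\sim\mathcal N(0,\Sigma_u)$,

$$h(F_u(z)+n)\sim Q_u(h(z),\cdot)\quad\text{for Lebesgue-almost every }z.$$

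It is *invariant* if one kernel works for every $u$.

A *regular leaf* of $h$ is a connected component of $h^{-1}(c)$, where $c$ is a regular value. Two sets are *equidistant* if the distance to each is constant on the other.

## 4 Theoretical Guarantee: Rigidity and Identifiability

**Assumption 4.1 (Tame Program).** The map $h$ is real-analytic and definable in an o-minimal expansion of the real field. Its Jacobian has rank $k$ at some point.

**Assumption 4.2 (Nondegenerate Control Drift).** The map $F_{u_0}$ is $C^1$ near some point at which its Jacobian is invertible.

**Assumption 4.3 (Variance Sufficiency).** Some linear combination of the vectors $\sigma_\nu^2(u)-\sigma_\nu^2(u_0)$ has all entries positive.

**Theorem 4.1 (Rigidity of Autonomous Programs).** *Let Assumptions 4.1 and 4.2 hold, and let $h$ be autonomous under $u_0$. Then*

$$h(z)=\psi(Bz-o)$$

*for some $\ell\ge k$, $o\in\mathbb R^\ell$, $B\in\mathbb R^{\ell\times d}$ with $B\Sigma_{u_0}B^\top=I$, and analytic $\psi:\mathbb R^\ell\to\mathbb R^k$. The regular leaves of $\psi$ are pairwise equidistant, and the Euclidean norm is constant on each of them. Moreover:*

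1. *If $Dh$ has rank $k$ everywhere, then $\ell=k$ and $\psi$ is a local diffeomorphism.*
2. *If $k=1$, then $h$ is a function of one linear form or of $|Bz-o|$.*

**Theorem 4.2 (Identifiability of the Invariant Block).** *Let Assumptions 4.1 and 4.2 hold, and let $h$ be invariant with connected level sets. Then $B\Sigma_uB^\top=I$ for every $u$. If Assumption 4.3 also holds, then $h$ is a function of $z_\iota$ alone. In that case $k\le d_\iota$, and if $k=d_\iota$, then $h(z)$ determines $z_\iota$ for almost every $z$.*

The proofs are in Appendices A and B.

**Proof sketch.** Autonomy implies that the law of $h(m+n)$ varies with $m$ in at most $k$ directions. Step I continues this statement to complex $m$, which removes the drift. Step II sends the imaginary part of $m$ to infinity. Stationary phase then localizes the Gaussian average and shows that, in whitened coordinates, $Dh\,Dh^\top$ is constant along leaves. The difficulty is that several stationary points on one leaf could cancel. We show that they form translates of one finite set, whose extreme points cannot cancel. Step III obtains the global structure by convexity.

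**Justification of Assumptions 4.1–4.3.** Assumption 4.1 holds when $g$ and the encoder are finite networks with polynomial, tanh, sigmoid, softplus, SiLU or GELU activations [14, 15], and the outputs are functionally independent. Assumption 4.2 concerns one neighbourhood in one environment, so the perturbed drifts are unrestricted. Assumption 4.3 holds if one perturbation raises every responsive variance. It also holds for $d_\nu$ perturbations with generic variances.

**Insights.** Suppose that an autonomous program $h$ as in Theorem 4.1 consists of $k$ coordinates of a diffeomorphism of $\mathbb R^d$. Its level sets are connected, so the local diffeomorphism $\psi$ is injective. Hence $Bz^t$ is autonomous and is itself an autoregression with additive Gaussian noise. Such a block therefore inherits this form from the whole system, and it need not be assumed separately.

## 5 Methodology: An Objective without Alignment

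Give every environment positive probability, fix $t\ge2$, and consider the conditional mutual information

$$\mathcal L_{\rm inv}=I\big(\mathrm{enc}(x^t)\,;\,(x^{t-1},u)\ \big|\ \mathrm{enc}(x^{t-1})\big).$$

Since $z^{t-1}$ has a positive density in every environment, $\mathcal L_{\rm inv}=0$ exactly when $h$ is invariant.

**Corollary 5.1.** *Let Assumptions 4.2 and 4.3 hold, with $d_\iota\ge1$. Fix an o-minimal structure, and let $g$ be a definable analytic diffeomorphism of $\mathbb R^d$. Let encoders range over the first $k$ coordinates of such diffeomorphisms. Then $d_\iota$ is the largest $k$ for which $\mathcal L_{\rm inv}=0$ is attained. At $k=d_\iota$, every zero-loss encoder recovers $z_\iota$ up to a diffeomorphism.*

*Proof.* The $\iota$-block of $g^{-1}$ attains zero. Every program in the class is a surjective submersion with connected level sets. By Theorem 4.2, zero loss makes it a function of $z_\iota$, so $k\le d_\iota$. When $k=d_\iota$, that function is a surjective local diffeomorphism with connected level sets, hence a diffeomorphism. ∎

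## 6 Analytical Findings: Sharpness

In the first three examples the noise is standard Gaussian.

**Spherical programs occur.** Let $F(z)=z$. Suppose that the components of $h$ are polynomials generating an algebra that contains $|z|^2$ and is closed under the Laplacian. Examples are $|z|^2$ itself and the invariants of any compact orthogonal group; see [12] for the general theory.

For $f$ in this algebra, $\mathbb Ef(m+n)=(e^{\Delta/2}f)(m)$ depends only on $h(m)$. These moments determine the law of $h(m+n)$, because $|m+n|^2$ has exponential moments and $h$ is bounded on each sphere. So $h$ is autonomous.

**O-minimality is needed.** Write $z=(w,y)\in\mathbb C\times\mathbb R$. For real labels $u$, put

$$h(z)=e^{-iy}w,\qquad F_u(z)=\big(\tfrac12e^{iy'}h(z),\,y'\big),\qquad y'=\tfrac12y+u.$$

Each $F_u$ is a diffeomorphism. By rotation invariance of $n_w$, the variable $h(F_u(z)+n)$ has the law of $e^{-in_y}(\tfrac12h(z)+n_w)$. Thus $h$ is an invariant analytic submersion. Its nonzero level sets are helices, so conclusion 1 of Theorem 4.1 fails. These helices form the screw-motion fibration of [10].

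**The drift condition is needed.** For $d=2$, any scalar $h$ is autonomous under the drift $F(z)=(h(z),0)$.

**Gaussian noise is needed.** Let $S,S_1,\dots,S_d$ be independent positive variables with $\mathbb Ee^{-sS}=e^{-\sqrt s}$ and a common law. Take $n_j=\log S_j$, $F(z)=2z$ and $h(z)=\log\sum_je^{z_j}$. Comparing Laplace transforms gives

$$\sum_je^{2z_j}S_j\sim\Big(\sum_je^{z_j}\Big)^2S.$$

Hence $h(F(z)+n)\sim2h(z)+\log S$. For $d\ge2$ this is a tame autonomous submersion with curved level sets.

**The variance condition is exact.** If Assumption 4.3 fails, separation from the open positive orthant gives a nonzero vector $w\ge0$ orthogonal to all the variance differences. Under $F_u(z)=z/2$, the program $\sum_j\sqrt{w_j}\,z_{\nu,j}$ is invariant and is not a function of $z_\iota$.

## 7 Conclusion and Limitations

One step of additive Gaussian noise forces tame autonomous programs to be linear or spherical. Variance changes then single out the invariant block.

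The results are exact population statements, and we report no experiments. Like the theorem of [1], they concern transition laws, so they do not justify training on randomly paired snapshots. Assumption 4.2 excludes a control drift with a strictly triangular responsive lag matrix, as used in the implementation in [1]. We do not know whether the leaves remain equidistant without Assumption 4.1.

## References

[1] W. Jiang, Y. Liu, E. Gao, E. Abbasnejad, L. Yao, J. Q. Shi. Learning latent dynamical causal processes for single-cell perturbation prediction. arXiv:2605.25581, 2026.

[2] Y. Wang, W. Wang, H. Li, M. Gong, K. Zhang. Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228, 2026.

[3] F. A. Mikulasch, F. Zenke. Understanding self-supervised learning via latent distribution matching. arXiv:2605.03517, 2026.

[4] J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. NeurIPS, 2021.

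[5] J. G. Kemeny, J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[6] T. Dietterich, G. Trimponias, Z. Chen. Discovering and removing exogenous state variables and rewards for reinforcement learning. ICML, 2018.

[7] B. C. Geiger, G. Kubin. On the rate of information loss in memoryless systems. arXiv:1304.5075, 2013.

[8] K. Liu, B. Yuan, J. Zhang. An exact theory of causal emergence for linear stochastic iteration systems. arXiv:2405.09207, 2024.

[9] K. D. Elworthy, Y. Le Jan, X.-M. Li. *The Geometry of Filtering*. Birkhäuser, 2010.

[10] D. Gromoll, G. Walschap. The metric fibrations of Euclidean space. *J. Differential Geom.* 57, 2001.

[11] C. Boltner. *On the Structure of Equidistant Foliations of Euclidean Space*. Dissertation, Augsburg, 2007.

[12] R. Mendes, M. Radeschi. Laplacian algebras, manifold submetries and the Inverse Invariant Theory problem. arXiv:1908.05796.

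[13] R. G. Laha. On some properties of the normal and gamma distributions. *Proc. Amer. Math. Soc.* 7, 1956.

[14] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[15] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.

[16] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[17] B. O'Neill. Submersions and geodesics. *Duke Math. J.* 34, 1967.

## Appendix A. Proof of Theorem 4.1

A linear change of coordinates makes $\Sigma_{u_0}=I$. Write $F=F_{u_0}$ and $G=Dh\,Dh^\top$. By analyticity, $Dh$ has rank $k$ on an open set of full measure.

We use three standard facts about o-minimal structures [14]:

- Definable sets have finite $C^1$ cell decompositions.
- The members of a definable family have a uniformly bounded number of connected components.
- A definable family of nonempty sets has a definable selection.

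We also need stationary phase for amplitudes without compact support. Put $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\|b\|_*=\|\langle z\rangle^db\|_{L^2}$.

**Lemma A.1.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be analytic and definable, with maximal Hessian rank $\rho\ge1$. Let $\Xi\subset\mathbb R^d$ be a smooth graph of bounded slope over a bounded open subset of a $\rho$-dimensional subspace. Write $E_\xi=T_\xi\Xi$ and $Z(\xi)=\{z:\nabla\varphi(z)=\xi\}$.*

*(a) For almost every $\xi\in\Xi$, the set $Z(\xi)$ is a finite union of translates of $E_\xi^\perp$, on which $D^2\varphi$ has rank $\rho$.*

*(b) Let $\Lambda$ be the absolute product of the nonzero eigenvalues of $D^2\varphi$, and let $\operatorname{sgn}$ be its signature. For continuous $b$ with $\|b\|_*<\infty$, set*

$$I_\lambda b(\xi)=\Big(\frac\lambda{2\pi}\Big)^{\rho/2}\int_{\mathbb R^d}b\,e^{i\lambda(\xi\cdot z-\varphi)}dz,\qquad J_\lambda b(\xi)=\int_{Z(\xi)}b\,e^{i\lambda(\xi\cdot z-\varphi)-i\pi\operatorname{sgn}/4}\,\Lambda^{-1/2}.$$

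*The second integral converges absolutely for almost every $\xi$, and $I_\lambda b-J_\lambda b\to0$ in measure on $\Xi$ as $\lambda\to\infty$.*

*Proof.* (a) The set $\Omega$ where $D^2\varphi$ has rank $\rho$ is open and has full measure. By cell decomposition, $\nabla\varphi(\Omega^c)$ has dimension less than $\rho$. So $Z(\xi)\subset\Omega$ for almost every $\xi\in\Xi$.

Cover $\Omega$ by countably many open sets on each of which $\nabla\varphi$ is a submersion onto a $\rho$-manifold $\Xi_n$. There the fibre over $\xi$ has tangent space $\ker D^2\varphi=(T_\xi\Xi_n)^\perp$, since the Hessian is symmetric. The points of $\Xi\cap\Xi_n$ where the two tangent spaces differ lie locally in a hypersurface of $\Xi$, so they form a null set.

Thus, for almost every $\xi$, the closed manifold $Z(\xi)$ has tangent space $E_\xi^\perp$ everywhere. Its components are complete translates of $E_\xi^\perp$. Their number is bounded uniformly in $\xi$ by definability.

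(b) Choose orthonormal coordinates $z=(z',z'')$ in which $\Xi=\{(s,\chi(s))\}$. Then

$$|I_\lambda b(s,\chi(s))|\le\Big(\frac\lambda{2\pi}\Big)^{\rho/2}\int\Big|\int b\,e^{-i\lambda\varphi}e^{i\lambda s\cdot z'}dz'\Big|\,dz''.$$

Minkowski's inequality, Plancherel's theorem in $z'$ and Cauchy–Schwarz in $z''$ give $\|I_\lambda b\|_{L^2(\Xi)}\lesssim\|b\|_*$, uniformly in $\lambda$.

By (a), $\int_{Z(\xi)}\langle z\rangle^{-2d}$ is essentially bounded. Cauchy–Schwarz and the coarea formula for $\nabla\varphi$, whose $\rho$-dimensional Jacobian is $\Lambda$, give

$$\int_\Xi\Big(\int_{Z(\xi)}|b|\Lambda^{-1/2}\Big)^2\lesssim\int_\Xi\int_{Z(\xi)}|b|^2\langle z\rangle^{2d}\Lambda^{-1}\le\|b\|_*^2.$$

This proves absolute convergence and the same uniform bound for $J_\lambda$.

For $b\in C_c^\infty(\Omega)$ and $\xi$ as in (a), the phase has a nondegenerate Hessian transverse to $Z(\xi)$. Stationary phase with parameters [16, §7.7] gives $I_\lambda b(\xi)-J_\lambda b(\xi)=O(1/\lambda)$. Such $b$ are dense for $\|\cdot\|_*$, and $\Xi$ has finite measure. The two uniform bounds therefore give convergence in measure for every $b$. ∎

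### Step I: From autonomy to an identity at complex means

For bounded Borel $a:\mathbb R^k\to\mathbb C$, the function $P_a(m)=\mathbb E\,a(h(m+n))$ extends to an entire function on $\mathbb C^d$.

Choose a submersion chart for $h$, with connected fibres, on which $DF$ is invertible. On this chart $P_a\circ F$ is $C^1$ and agrees almost everywhere with a function of $h$. By Fubini's theorem and continuity, it is constant on every fibre. Hence $DF(z)^\top\nabla P_a(F(z))$ lies in the complexified range of $Dh(z)^\top$, which has dimension $k$.

Consequently, for any $a_0,\dots,a_k$, the wedge $\nabla P_{a_0}\wedge\dots\wedge\nabla P_{a_k}$ vanishes on an open subset of $\mathbb R^d$. It therefore vanishes on $\mathbb C^d$. Put

$$M_a(m)=\int a(h(z))\,(1,z)\,e^{m\cdot z-|z|^2/2}\,dz\in\mathbb C^{1+d}.$$

The linear map $(s,v)\mapsto v-sm$ has kernel $\mathbb C(1,m)$ and sends $M_a(m)$ to $(2\pi)^{d/2}e^{m\cdot m/2}\nabla P_a(m)$. Thus

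$$(1,m)\wedge M_{a_0}(m)\wedge\dots\wedge M_{a_k}(m)=0\qquad\text{for all }m\in\mathbb C^d.\tag{1}$$

### Step II: The Gram matrix is constant along leaves

We claim that

$$\partial_vG(z)=0\quad\text{whenever }\operatorname{rank}Dh(z)=k\text{ and }v\in\ker Dh(z).\tag{2}$$

For $\theta\in\mathbb R^k$, define

$$\Gamma(z,\theta)=Dh(z)^\top\theta,\qquad H(z,\theta)=\sum_i\theta_iD^2h_i(z).$$

Let $\rho$ be the maximal rank of $D\Gamma$. It is attained on an open dense set. Since $D\Gamma(v,\eta)=Hv+Dh^\top\eta$, we have

$$(\operatorname{range}D\Gamma)^\perp=\ker H\cap\ker Dh.\tag{3}$$

Suppose that (2) fails. Because $\theta^\top(\partial_vG)\theta=2v^\top H\Gamma$, there is an open box $O\subset\mathbb R^d\times\mathbb R^k$ on which

$$\operatorname{rank}Dh=k,\qquad\operatorname{rank}D\Gamma=\rho,\qquad H\Gamma\notin\operatorname{range}Dh^\top.\tag{4}$$

**(II-a) Stationary points on one level set move together.** Define

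$$Y(z,\theta)=\{z':h(z')=h(z),\ \Gamma(z',\theta)=\Gamma(z,\theta)\}.$$

Take a $C^1$ cell decomposition of $\{(z,\theta,z'):(z,\theta)\in O,\ z'\in Y(z,\theta)\}$, and shrink $O$ into an open cell of the base. Over $O$, this set is then a union of graphs of $C^1$ maps $\zeta:O\to\mathbb R^d$, possibly infinitely many.

By the constant rank theorem, we may shrink $O$ further so that $\Gamma:O\to\Xi$ is a surjective submersion with connected fibres, with $\Xi$ as in Lemma A.1. Let $\Pi_\xi$ be the orthogonal projection onto $E_\xi$.

Fix one of the maps $\zeta$ and write $\xi=\Gamma(z,\theta)$. As one-forms on $O$,

$$\xi\cdot d\zeta=\theta\cdot d(h(\zeta))=\theta\cdot d(h(z))=\xi\cdot dz.$$

The function $s=\xi\cdot(\zeta-z)$ therefore satisfies $ds=(\zeta-z)\cdot d\xi$. So $s$ is constant on the fibres of $\Gamma$ and descends to a $C^1$ function on $\Xi$, with gradient $\Pi_\xi(\zeta-z)$. This vector depends only on $\xi$. Taking all $\zeta$ together, we obtain sets $T(\xi)\subset E_\xi$, containing $0$, such that

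$$\Pi_\xi Y(z,\theta)=\Pi_\xi z+T(\xi)\quad\text{for all }(z,\theta)\in O\text{ with }\Gamma(z,\theta)=\xi.\tag{5}$$

**(II-b) Choice of $k+1$ points.** Fix $\xi_0\in\Xi$ and a point of its fibre in $O$. The tangent space of the fibre projects isomorphically onto

$$W=\{v:Hv\in\operatorname{range}Dh^\top\},$$

so $\dim W=d+k-\rho$. By (3), $W$ contains $E_{\xi_0}^\perp$. Hence $\Pi_{\xi_0}W=W\cap E_{\xi_0}$ has dimension $k$.

We have $\xi_0\in\operatorname{range}Dh^\top\subset E_{\xi_0}$, while $\xi_0\notin W$ by (4). The map $(z,\theta)\mapsto\Pi_{\xi_0}z$ from the fibre to $E_{\xi_0}/\mathbb R\xi_0$ thus has rank $k$, so its image contains $k+1$ affinely independent points. We obtain $(z_j,\theta_j)$ in the fibre, for $0\le j\le k$, such that

$$(0,\xi)\wedge(1,y_0)\wedge\dots\wedge(1,y_k)\ne0,\qquad y_j=\Pi_\xi z_j,\tag{6}$$

at $\xi=\xi_0$.

**(II-c) Choice of phases.** Put

$$q_j(c)=\theta_j\cdot c+\tfrac\kappa2|c-h(z_j)|^2,\qquad\varphi_j=q_j\circ h.$$

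With $\theta=\nabla q_j(h(z))$, we have $\nabla\varphi_j=\Gamma(z,\theta)$ and $D^2\varphi_j=H(z,\theta)+\kappa Dh^\top Dh$. By (3), this Hessian has rank at most $\rho$ everywhere. Where its rank equals $\rho$, its kernel lies in $\ker Dh$.

At $z_j$, suppose $(H+iDh^\top Dh)v=0$ for a complex vector $v$. Pairing with $\bar v$ and taking imaginary parts gives $Dh\,v=0$, and then $Hv=0$. So the pencil $H+\kappa Dh^\top Dh$ has rank $\rho$ at $\kappa=i$, and hence for all but finitely many real $\kappa$. Fix a real $\kappa$ that works for every $j$.

Near $z_j$, the map $\nabla\varphi_j$ is now a submersion into $\Xi$. After shrinking $\Xi$ around $\xi_0$, it has a continuous section $z_j(\xi)$ through $z_j$. Put $\theta_j(\xi)=\nabla q_j(h(z_j(\xi)))$. Shrinking again, we have $(z_j(\xi),\theta_j(\xi))\in O$, and (6) holds with $y_j=\Pi_\xi z_j(\xi)$ for every $\xi\in\Xi$.

**(II-d) Passage to the limit.** Fix a countable family of bounded continuous functions $a$ on $\mathbb R^k$ that can isolate any point of any finite set, taking the value $1$ there and $0$ at the other points. Apply Lemma A.1 to each $\varphi_j$ and to the components of

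$$a(h(z))\,(1,z)\,e^{\alpha\cdot z-|z|^2/2},\qquad\alpha\in\mathbb Q^d.$$

There are countably many cases. A diagonal argument gives a sequence $\lambda\to\infty$ and one point $\xi\in\Xi$ at which part (a), absolute convergence, and $I_\lambda b-J_\lambda b\to0$ hold in all of them. Fix this $\xi$, and write $Z_j=\{\nabla\varphi_j=\xi\}$.

By (II-c), $h$ is constant on each of the finitely many planes in $Z_j$. Choose $a_j$ equal to $1$ at $c_j=h(z_j(\xi))$ and to $0$ on the rest of $h(Z_j)$. By the definition of $Y$,

$$Z_j\cap h^{-1}(c_j)=Y(z_j(\xi),\theta_j(\xi)).$$

By (5), this set is the union of the planes $y_j+\tau+E_\xi^\perp$ for $\tau\in T=T(\xi)$. In particular, $T$ is finite, and it is the same set for every $j$.

Apply (1) with $m=\alpha+i\lambda\xi$ and test functions $a_je^{-i\lambda q_j}$. Divide the first factor by $i\lambda$, and multiply each other factor by $(\lambda/2\pi)^{\rho/2}$. The phase and the signature are constant on each plane. Along a subsequence, the corresponding unimodular factors converge to numbers $\omega_{j\tau}$ that do not depend on $\alpha$. We obtain

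$$(0,\xi)\wedge\bigwedge_{j=0}^k\ \sum_{\tau\in T}\omega_{j\tau}\int_{y_j+\tau+E_\xi^\perp}(1,z)\,e^{\alpha\cdot z-|z|^2/2}\Lambda_j^{-1/2}=0.$$

This extends to all real $\alpha$ by dominated convergence, since on a rational cube $e^{\alpha\cdot z}$ is bounded by the sum of its values at the vertices.

Take $\alpha\in E_\xi$ and apply $(s,v)\mapsto(s,\Pi_\xi v)$ to every factor. This gives

$$(0,\xi)\wedge\bigwedge_{j=0}^k\ \sum_{\tau\in T}w_{j\tau}\,e^{\alpha\cdot(y_j+\tau)}(1,y_j+\tau)=0.\tag{7}$$

Each $w_{j\tau}$ is nonzero, being $\omega_{j\tau}$ times the integral of a positive function.

Let $\tau_*$ be a vertex of the convex hull of $T$. The only way to write $(k+1)\tau_*$ as a sum of $k+1$ elements of $T$ is to use $\tau_*$ each time. Distinct exponentials on $E_\xi$ are linearly independent, so the corresponding coefficient in (7) vanishes:

$$\Big(\prod_jw_{j\tau_*}\Big)\,(0,\xi)\wedge(1,y_0+\tau_*)\wedge\dots\wedge(1,y_k+\tau_*)=0.$$

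Applying $(s,v)\mapsto(s,v-s\tau_*)$ contradicts (6). This proves (2).

### Step III: From local to global structure

By Sard's theorem and the almost-everywhere full rank of $Dh$, the union of the regular leaves is dense. Fix a regular leaf $S$ and a point $z_0\in S$. For $z\in S$, put

$$X_\theta(z)=Dh(z)^\top\theta,\qquad\eta_\theta(z)=z+X_\theta(z).$$

By (2), $G$ is constant on $S$, and so is $X_\theta\cdot X_{\theta'}=\theta^\top G\theta'$. Let $\delta=\operatorname{dist}(\cdot,S)$.

**(III-a) Equidistance.** Near $z_0$, (2) gives $G=\hat G\circ h$. So $h$ is locally a Riemannian submersion onto the metric $\hat G^{-1}$. A geodesic that starts orthogonal to a fibre projects to a geodesic [17]. The lines $z+sX_\theta(z)$ therefore project to geodesics with the common initial data $(h(z_0),G\theta)$.

It follows that $h(\eta_\theta(z))=h(\eta_\theta(z_0))$ for small $\theta$ and for $z\in S$ near $z_0$. By analyticity, this holds on the whole connected manifold $S\times\mathbb R^k$.

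Let $p$ lie in a regular leaf $S'$, and let $z\in S$ be a nearest or a farthest point to $p$. Then $p-z$ is normal to $S$, so $p=\eta_\theta(z)$ for some $\theta$. The set $\eta_\theta(S)$ is connected and lies in one level set, so it lies in $S'$. Hence

$$\text{every point of }S\text{ is at distance exactly }|p-z|\text{ from some point of }S'.\tag{8}$$

Nearest points give $\sup_S\operatorname{dist}(\cdot,S')\le\inf_{S'}\operatorname{dist}(\cdot,S)$. By symmetry, $S$ and $S'$ are equidistant.

The analytic map $\theta\mapsto h(\eta_\theta(z_0))$ has invertible derivative $G$ at $0$. Its value is therefore a regular value of $h$ for almost every $\theta$. Equidistance and continuity in $\theta$ give

$$\delta\circ\eta_\theta\text{ is constant on }S\text{ for every }\theta.\tag{9}$$

**(III-b) The function $\delta$ is bounded on the closed convex hull $C$ of $S$.** Suppose that $p_n\in C$ and $r_n=\delta(p_n)\to\infty$. Choose nearest points $z_n\in S$, and write $p_n=z_n+r_nX_{\theta_n}(z_n)$ with $\theta_n^\top G\theta_n=1$. Pass to a subsequence along which $\theta_n\to\theta$.

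For $0\le s\le r_n$ we have $\delta(\eta_{s\theta_n}(z_n))=s$. By (9) and continuity, $\delta\circ\eta_{s\theta}=s$ on $S$ for every $s\ge0$. So, for each $z\in S$, the set $S$ misses all the open balls with centre $z+sX_\theta(z)$ and radius $s$. These balls exhaust an open half-space, and thus

$$X_\theta(z)\cdot(p-z)\le0\qquad(z\in S,\ p\in C).$$

Taking $z=z_n$ and $p=p_n$ gives $\theta^\top G\theta_n\le0$. This quantity tends to $1$, a contradiction.

**(III-c) Splitting off a linear subspace.** Let $K$ be the recession cone of $C$, and let $L=\operatorname{span}K$. Both $C$ and $K$ are definable. For $z\in S$, the sets $(C-z)/s$ decrease to $K$ as $s\to\infty$. With (III-b), this gives $\delta(z+sv)/s\to\operatorname{dist}(v,K)$. By (9), $\operatorname{dist}(X_\theta,K)$ is constant on $S$.

Suppose $L\ne\{0\}$. Since $z_0+K\subset C$, there is a definable map $\zeta:K\to S$ with $\zeta(y)-y$ bounded. It is $C^1$ almost everywhere. On line segments, each component of $\zeta(y)-y$ has a uniformly bounded number of monotone pieces. On a cube of side $R$ in $K$, integration along the coordinate directions of $L$ therefore gives

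$$\int\|D\zeta-\mathrm{id}_L\|=O(R^{\dim L-1}).$$

The convex cone $K$ contains arbitrarily large cubes of dimension $\dim L$. So $D\zeta(y_n)\to\mathrm{id}_L$ along some sequence $y_n$.

The vector $X_\theta(\zeta(y_n))$ has fixed length and is orthogonal to the range of $D\zeta(y_n)$. Its component in $L$ thus tends to zero. Hence the constant $\operatorname{dist}(X_\theta,K)$ equals $|X_\theta|$, which means that $X_\theta\cdot w\le0$ on $S$ for all $w\in K$. Replacing $\theta$ by $-\theta$ shows that $L$ is tangent to $S$ everywhere. Since $S$ is a closed submanifold, $S+L=S$. This also holds trivially when $L=\{0\}$.

It follows that $K=L$. The closed convex set $C\cap L^\perp$ has trivial recession cone, so $S\cap L^\perp$ is compact. Any two regular leaves are at finite Hausdorff distance, so they give the same $L$. By density, $h$ is invariant under translation by $L$.

**(III-d) A common centre.** Restrict $h$ to $L^\perp\cong\mathbb R^\ell$, where all regular leaves are compact. Put $R_S(p)=\max_{z\in S}|p-z|$. Applying (8) to farthest points gives $\min_SR_{S'}\ge\max_{S'}R_S$. By symmetry, $R_S$ is constant on every regular leaf.

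The function $R_S^2$ is strongly convex, so it has a unique minimizer $o$. Choose regular leaves $S_n$ through points $p_n\to o$. They lie in $\{R_S\le R_S(p_n)\}$, and therefore converge to $\{o\}$ in Hausdorff distance. Each function $\operatorname{dist}(\cdot,S_n)$ is constant on every regular leaf. So is the limit $|\cdot-o|$.

Let $B$ be the whitening map followed by orthogonal projection onto $L^\perp$, in orthonormal coordinates. Let $\psi(y)=h|_{L^\perp}(y+o)$. This proves the main assertion.

If $Dh$ has rank $k$ everywhere and $\ell>k$, a submersion chart at $o$ bounds the diameters of the $S_n$ away from zero. This contradicts $S_n\to\{o\}$, and conclusion 1 follows.

If $k=1$ and $\ell=1$, then $h$ is a function of one linear form. If $k=1$ and $\ell\ge2$, each regular leaf of $\psi$ is a compact $(\ell-1)$-manifold inside a sphere, so it is the whole sphere. By density, $\psi$ is radial. This proves conclusion 2. ∎

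## Appendix B. Proof of Theorem 4.2

Let $R(z)=|Bz-o|^2$. Each regular level set of $h$ is a single leaf, and $R$ is constant on it. So, outside a null set, $R=r\circ h$ for the definable function $r(c)=\inf\{R(z):h(z)=c\}$ on the image of $h$.

Choose $z$ at which Definition 3.1 holds for all $u$ with the common kernel. Then the law of $R(F_u(z)+n)$, with $n\sim\mathcal N(0,\Sigma_u)$, does not depend on $u$.

Let $\gamma_1,\dots,\gamma_\ell>0$ be the eigenvalues of $B\Sigma_uB^\top$. Let $m_i$ be the coordinates of $BF_u(z)-o$ in an orthonormal eigenbasis. For small $s$,

$$\frac{d}{ds}\log\mathbb E\,e^{sR(F_u(z)+n)}=\sum_{i=1}^\ell\left(\frac{\gamma_i}{1-2\gamma_is}+\frac{m_i^2}{(1-2\gamma_is)^2}\right).$$

This rational function has a pole at every $1/(2\gamma_i)$. Under $u_0$ its only pole is $1/2$. Hence every $\gamma_i$ equals $1$, and $B\Sigma_uB^\top=I$ for all $u$.

Write $B=(B_\iota,B_\nu)$. Subtracting the control equation gives

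$$B_\nu\operatorname{diag}\big(\sigma_\nu^2(u)-\sigma_\nu^2(u_0)\big)B_\nu^\top=0\qquad\text{for every }u.$$

Under Assumption 4.3, a linear combination of these diagonal matrices is positive definite. Therefore $B_\nu=0$, and $h(z)=h_\iota(z_\iota)$ for an analytic map $h_\iota$. Since $Dh$ has rank $k$ somewhere, $k\le d_\iota$.

If $k=d_\iota$, then $Dh_\iota$ is invertible almost everywhere. A point where it is invertible is isolated in its level set. That level set is connected, so it consists of this point alone. Hence $h(z)$ determines $z_\iota$ for almost every $z$. ∎
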